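# Global Maximum Likelihood for Hidden Markov Models in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the $k$-state hidden Markov model (HMM) of maximum likelihood for a string of length $n$ over $\ell$ letters. The known method with a global guarantee is a grid search, which takes time $n^{O(k(k+\ell))}$. We give a deterministic algorithm whose output is always within $\varepsilon$ of the maximum log-likelihood. For fixed $k$ and $\ell$, it runs in time $n\,\mathrm{polylog}(n/\varepsilon)$ with high probability whenever the string comes from a finite-state HMM or from a geometrically mixing stationary process. The fitted model may be misspecified, and an HMM source needs no rank, separation or mixing condition. The algorithm rests on a structure theorem: on such data, the whole log-likelihood surface is uniformly close to a piecewise polynomial with polylogarithmically many pieces of polylogarithmic degree. From this representation we also compute the Bayesian evidence and select the number of states in almost linear time.

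## 1 INTRODUCTION

A hidden Markov model explains a sequence of symbols through an unobserved finite Markov chain. Two of the three basic computational problems for HMMs (Rabiner, 1989), evaluating the likelihood and decoding the hidden path, are solved in linear time by dynamic programming. The third is to find the parameters of maximum likelihood. In practice one runs the Baum–Welch algorithm (Baum et al., 1970), which can stop at a local maximum. The statistical theory of HMMs, including that of penalized order selection, concerns the global maximum.

For a string of length $n$, with $k$ states and $\ell$ letters, the global maximum can be approximated by exhaustive search in time $n^{O(k(k+\ell))}$ (Abe and Warmuth, 1992). Some superpolynomial dependence on the model size is to be expected. Training two-state probabilistic automata is hard when the alphabet grows (Abe and Warmuth, 1992), and learning HMMs with many states is at least as hard as learning noisy parities (Mossel and Roch, 2006). Neither result forces the model size into the exponent of $n$. To our knowledge, it has been open whether it can be removed from there, even when the string is drawn from a $k$-state HMM.

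The obstacle is long memory. If every candidate model forgot the past quickly, its log-likelihood would be close to a sum of terms that each involve a short window. But transition probabilities can be as small as $1/n$, and a model can keep several explanations of the data alive for a long time. Such models cannot be excluded from the search. The source may be one of them, and the likelihood is irregular even on i.i.d. data (Gassiat and Keribin, 2000).

**Outline and Contributions:** Section 2 concerns the likelihood surface as a whole. We propose the algorithm `RANK-COVER`, which covers the parameter space by semialgebraic sets and approximates the log-likelihood on each by a polynomial. Its output is correct for every string. On random data it uses $\mathrm{polylog}(n)$ sets and time $n\,\mathrm{polylog}(n)$ (Theorem 1). Section 3 uses this output to compute the global maximum likelihood estimate and the Bayesian evidence (Theorem 2). It follows that an arbitrary HMM of unknown order can be fitted to one trajectory in time $n^{1+o(1)}$, with average predictive error $O(\log n/n)$ along that trajectory (Corollary 1).

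### 1.1 Related Work

**Algorithms for Learning HMMs:** Spectral methods (Mossel and Roch, 2006; Hsu et al., 2012) run in polynomial time under rank conditions, but they do not maximize the likelihood. Yang et al. (2017) analyze Baum–Welch from a good initialization. Without such conditions, Sharan et al. (2018) predict from short windows, with a sample size exponential in the inverse accuracy. Han et al. (2024) attain the minimax prediction risk by a dynamic program that takes time $n^{O(k(k+\ell))}$.

**Order Selection:** The number of states is commonly chosen by penalized maximum likelihood (Gassiat and Boucheron, 2003; arXiv:2612.43516) or by the evidence (Chen et al., 2025). Gassiat and van Handel (2013) discuss the difficulties that HMMs pose for this theory. Our contribution to it is computational: we evaluate such criteria with a guarantee.

**Products of Positive Matrices:** Growth rates of such products depend analytically on the entries (Ruelle, 1979; Han and Marcus, 2006), on neighborhoods that can shrink as the entries approach zero. We need a bound that stays polylogarithmic when entries are polynomially small. Our proof borrows three ideas. One is to truncate the Taylor series of a logarithm on a zero-free region (Barvinok, 2016). Another is the skeleton decomposition of a matrix of nearly low rank (Goreinov et al., 1997). The third is that an inhomogeneous Markov chain splits into strands that exchange little mass (Blackwell, 1945; Sonin, 2008).

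### 1.2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$, and an interval is a set of consecutive integers. For a matrix or vector $A$, $|A|_\infty$ is the largest modulus of an entry, $\|A\|$ is the largest absolute row sum, and the *spread* $\mathrm{sp}(A)$ is the largest entry minus the smallest. The operations $\log A$, $e^A$ and $A\circ A'$ act entrywise. With $R$ and $C$ ranging over sets of $r$ rows and $r$ columns, put
$$v_r(A)=\max_R\sum_C|\det A[R,C]|,\qquad \bar v_r(A)=v_r(A)/\|A\|^r .$$
Both are zero if $r$ exceeds the size of $A$. A small value of $\bar v_r(A)$ expresses that $A$ nearly has rank below $r$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and time is counted in bit operations.

**The Likelihood of an HMM:** Fix $y\in[\ell]^n$ with $\ell\ge2$ and $n\ge3$. A parameter $\theta=(\theta_a)_{a\in[\ell]}$ is a tuple of nonnegative $k\times k$ matrices, so it has $d=k^2\ell$ coordinates. For an interval $J=\{s,\dots,t\}$, define
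$$M_\theta(J)=\theta_{y_s}\cdots\theta_{y_t},\qquad \mathcal L(\theta)=\log\big(e_1^\top M_\theta([n])\mathbf 1\big).$$
An HMM with transition matrix $Q$ and emission matrix $H$ corresponds to $\theta_a(x,x')=H(x,a)Q(x,x')$. Then $\mathcal L(\theta)$ is its log-likelihood when started in state 1. This choice of start loses nothing, since the likelihood is linear in the initial law and states can be relabeled.

## 2 THE LIKELIHOOD SURFACE

In this section we approximate $\mathcal L$ on the box $\Theta=[2^{-b},1]^d$, where $b\ge1$ is an integer. No normalization is imposed on $\theta$. Section 3 needs only a value of $b$ logarithmic in $n$. All sizes are expressed through one integer
$$B\ \ge\ B_0+(100k)^k+20(kb+d+\log n),\tag{1}$$
where $B_0$ is a large absolute constant. The following assumption is used only to bound the running time.

**Assumption 1 (Source).** *The string $y$ consists of the first $n$ symbols of a process $(Y_t)$ that satisfies one of the following, for some integer $m\ge1$.*

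*(a) There is a process $X_t\in[m]$ such that the law of $(Y_t,X_{t+1})$ given $(X_1,Y_1,\dots,Y_{t-1},X_t)$ is a fixed function of $X_t$.*

*(b) The process is stationary, and $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le e^{-g/m}$ whenever $g\ge1$, $E$ depends on $(Y_s)_{s\le t}$ and $E'$ depends on $(Y_s)_{s\ge t+g}$.*

Case (a) contains every HMM with $m$ states. The chain may be reducible, periodic or arbitrarily slow, and it may depend on $n$. Case (b) contains every stationary process with geometric strong mixing. In neither case is $m$ related to $k$.

### 2.1 Algorithm: Covering by Decreasing Rank (`RANK-COVER`)

**The Base Algorithm:** Consider a subset of $[0,1]^d$ defined by $s$ polynomial inequalities, strict or weak, of degree at most $D\ge2$ and with $\tau$-bit coefficients. Whether it is empty can be decided in time $(sD)^{O(d)}\tau^{O(1)}$ (Renegar, 1992; Basu et al., 2006). By bisection, a point of a nonempty set can be located to within $2^{-\tau}$ in the same time. We call this routine `FIND`. The likelihood itself has degree $n$, so we apply `FIND` only to approximations of much lower degree.

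**Our Approach:** We approximate $\log M_\theta(J)$ on longer and longer intervals $J$, splitting the parameter space at each step. Doubling the length would take $\log n$ steps, and the number of sets would grow too quickly. We instead extend each interval until the approximate rank of its product drops, which can happen only $k$ times.

**Definition 1 (Cell).** *For $0\le r\le k$, let $D_r=B^{2+6(k-r)}$ and $\eta_r=e^{-B^2+(k-r)B}$. A cell of level $r$ consists of a set $S\subseteq\Theta$, a center $\theta_S\in S$, a partition of $[n]$ into intervals called atoms, and for each atom $J$ a matrix $p_J$ of polynomials of degree at most $D_r$. For all $\theta\in S$ and all atoms $J$, we require:*

- *(C1) $|\log M_\theta(J)-p_J(\theta)|_\infty\le\eta_r$;*
- *(C2) $\mathrm{sp}\big(\log M_\theta(J)-\log M_{\theta_S}(J)\big)\le B^{-5}$;*
- *(C3) $\bar v_{r+1}(M_{\theta_S}(J))\le e^{-B}$, unless $J$ is the last atom.*

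Since $\bar v_1\equiv1$, a cell of level 0 has the single atom $[n]$.

To refine a cell of level $r\ge1$, we group its atoms into *blocks* of $B^3$ consecutive atoms, where the last block may be shorter. Given a new center $\theta_0$, we group the blocks from left to right into *rounds*. The current round $J$ may be closed when $\bar v_r(M_{\theta_0}(J))\le e^{-B}$. It must be closed when this value is below $e^{-2B}$ or the string ends. The rounds become the atoms of a child cell. The child consists of the points at which certain polynomials, called *tests*, are small.

> **Algorithm 1: `RANK-COVER`**
>
> **Input:** a string $y$ and integers $k,b,B$ satisfying (1).
>
> 1. Cover $\Theta$ by small boxes, which are cells of level $k$ with single positions as atoms (Appendix A.5).
> 2. For $r=k,\dots,1$ and each cell $S$ of level $r$, form the blocks and their polynomials (Lemma 5). While `FIND` returns a point $\theta_0\in S$ outside all children of $S$:
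>    - Form the rounds for $\theta_0$. For each round $J$, compute $p_J$ and the tests of Lemma 6.
>    - For each round $J$, add as further tests the differences between each entry of $p_J(\theta)-\log M_{\theta_0}(J)$ and its $(1,1)$ entry.
>    - Create a child of level $r-1$ with center $\theta_0$, the rounds as atoms, and the set $\{\theta\in S:\sum_{\text{tests }f}(B^{12}f(\theta))^{2B}\le1\}$.
> 3. For each cell of level 0, output its set and a polynomial for $\mathcal L$ (Lemma 5).

### 2.2 Analysis of `RANK-COVER`

The number of children depends on how many different patterns of rank loss the parameters show along $y$.

**Definition 2 (Tame string).** *The string $y$ is $\chi$-tame if, for each $r\in[k]$, $\Theta$ can be partitioned into at most $\chi$ classes with the following property. If $\theta,\theta'$ are in the same class and an interval $I\subseteq[n]$ has $\bar v_r(M_\theta(I))\ge e^{-2B}$, then $I$ contains fewer than $B^{12}$ disjoint intervals $J$ with $\bar v_r(M_{\theta'}(J))\le e^{-4B}$.*

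**Lemma 1 (Random strings are tame).** *Every string is $e^{6Bd}$-tame. If Assumption 1 holds with $m\le B/20$, then $y$ is $B^m$-tame with probability at least $1-e^{-B}$.*

*Proof idea.* For each hidden state of the source, consider the median number of visits to that state before the product loses rank, rounded to a power of two. These $m$ numbers determine, up to powers of $B$, how often rank is lost in every interval. We let them define the class. The algorithm never needs to know the classes.

**Theorem 1 (The likelihood surface).** *For every $y$, `RANK-COVER` outputs sets $S_i$ that cover $\Theta$ and rational polynomials $p_i$ such that*
$$|\mathcal L(\theta)-p_i(\theta)|\le e^{-B}\qquad\text{for all }\theta\in S_i .$$
*Each $S_i$ is a box cut by $k$ polynomial inequalities. All degrees and coefficient lengths are $B^{O(k)}$. If $y$ is $\chi$-tame, there are at most $\chi^kB^{O(k^2d^2)}$ sets and the running time is $n\,\chi^{O(d)}B^{O(kd^3)}$.*

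*In particular, under Assumption 1 with $m\le B/20$, with probability at least $1-e^{-B}$ there are $B^{O(k^2d^2+km)}$ sets and the running time is $n\,B^{O(kd^3+md)}$.*

The main step of the proof concerns one round. Inside it, the block matrices nearly have rank $r$ and, by positivity, act as nearly diagonal $r\times r$ matrices. The product is then governed by the growth of $r$ strands. The logarithm of each strand's growth is a sum of local terms, and summing polynomials does not raise their degree. The tests check that the strands grow at almost the same rate. All proofs for this section are in Appendix A.

**Remark 1 (Certified output).** The approximation guarantee uses no assumption on the data. An atypical string can slow the algorithm down, but cannot make its answer wrong.

## 3 TRAINING AND MODEL SELECTION

Let $\mathcal L_k^*$ be the maximum log-likelihood of $y$ over all $k$-state HMMs, with no lower bound on their entries. Let $Z_k$ be the *evidence*, that is, the mean of $e^{\mathcal L}$ when the rows of $Q$ and $H$ are independent and uniform on their simplices.

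**Theorem 2 (Maximum likelihood and evidence).** *There are deterministic algorithms that, given $y$, $k$ and $\varepsilon\in(0,1]$, always return*

*(a) a $k$-state HMM with log-likelihood at least $\mathcal L_k^*-\varepsilon$, whose entries are multiples of $1/q$ for $q=\lceil512n^2(k+\ell)/\varepsilon^2\rceil$;*

*(b) a number within $\varepsilon$ of $\log Z_k$.*

*Under Assumption 1, with probability at least $1-n^{-20}$, the first runs in time $Cn\log^C(n/\varepsilon)$. With the same probability, the second runs in time $Cn\log^C(n/\varepsilon)+C(\varepsilon^{-1}\log n)^C$. The constant $C$ depends only on $k,\ell,m$, and the algorithms are not given $m$.*

For $\varepsilon=1/n$, the first bound is at most $f(k,\ell,m)\,n^{1.01}$ for some function $f$. Maximum likelihood training is therefore fixed-parameter tractable on random data, uniformly over all sources in Assumption 1. Since $k$ may be smaller or larger than $m$, the theorem also evaluates any penalized likelihood criterion, such as BIC, at each candidate order.

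**Unknown Order:** Run the algorithm of Theorem 2(a) with $\varepsilon=1$ for every $k\le\lceil(\log n)^{1/9}\rceil$. Let $\hat P$ be the returned model that maximizes the log-likelihood minus
$$\mathrm{pen}(k)=2k+2k(k+\ell)\log\big(1+512n^2(k+\ell)\big).$$
For distributions on $[\ell]$, write $h^2(p,p')=1-\sum_a\sqrt{p(a)p'(a)}$.

**Corollary 1 (Learning an arbitrary HMM).** *Let the source $P^*$ be any HMM with $k^*\le\lceil(\log n)^{1/9}\rceil$ states. With probability at least $1-\delta$,*
$$\frac1n\sum_{t=1}^nh^2\big(P^*(\cdot\mid Y_{<t}),\hat P(\cdot\mid Y_{<t})\big)\le\frac{1+\mathrm{pen}(k^*)+2\log(1/\delta)}{2n}.$$
*For fixed $k^*$ and $\ell$, the total running time is $n^{1+o(1)}$ with probability at least $1-n^{-19}$.*

The inequality follows from the standard argument of Barron and Cover (1991). The new part is the running time.

**Remark 2 (Limitations).** The exponent of $\log n$ is large, and the algorithm is not meant for practical use. We do not know whether maximum likelihood training is fixed-parameter tractable on worst-case strings.

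## References

- N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.
- A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- L. E. Baum, T. Petrie, G. Soules and N. Weiss. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.*, 1970.
- *Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents*. arXiv:2612.43516.
- D. Blackwell. Finite non-homogeneous chains. *Ann. Math.*, 1945.
- Y. Chen, C.-D. Fuh and C.-L. M. Kao. Determine the number of states in hidden Markov models via marginal likelihood. *JMLR*, 2025.
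- G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Automata Theory and Formal Languages*, 1975.
- E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inf. Theory*, 2003.
- E. Gassiat and C. Keribin. The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.*, 2000.
- E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Trans. Inf. Theory*, 2013.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.
- G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inf. Theory*, 2006.
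- Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024.
- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
- L. R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proc. IEEE*, 1989.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- D. Ruelle. Analyticity properties of the characteristic exponents of random matrix products. *Adv. Math.*, 1979.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- I. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 2008.
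- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- F. Yang, S. Balakrishnan and M. Wainwright. Statistical and computational guarantees for the Baum–Welch algorithm. *JMLR*, 2017.

# Appendix

## A DETAILS FOR SECTION 2

### A.1 Tools

The Cauchy–Binet formula and the multilinearity of determinants in the rows give
$$v_r(AA')\le v_r(A)v_r(A'),\quad v_r(A)\le\|A\|^r,\quad |v_r(A)-v_r(A')|\le r\max(\|A\|,\|A'\|)^{r-1}\|A-A'\|.\tag{2}$$
Applying the last bound to matrices scaled to norm one, we get, for positive $A$ and real $z$ with $|z|_\infty\le1/3$,
$$|\bar v_r(A\circ e^z)-\bar v_r(A)|\le3r|z|_\infty.\tag{3}$$
For $\theta\in\Theta$, the entries in any one row or column of $M_\theta(J)$ are within a factor $e^b$ of each other. Hence $\|M_\theta(J\cup J')\|\ge e^{-b}\|M_\theta(J)\|\|M_\theta(J')\|$ for adjacent intervals. With (2), this gives
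$$\bar v_r(M_\theta(I))\le e^{B/5}\,\bar v_r(M_\theta(J))\qquad\text{for }J\subseteq I.\tag{4}$$

**Normalization.** Take consecutive intervals $J_1,\dots,J_s$, a reference point $\theta_0\in\Theta$, and a positive vector $h_s$ whose entries are within a factor $e^b$. Define
$$h_{j-1}=M_{\theta_0}(J_j)h_j,\qquad P_j=\mathrm{diag}(h_{j-1})^{-1}M_{\theta_0}(J_j)\,\mathrm{diag}(h_j).$$
The entries of each $h_j$ are within a factor $e^b$. Each $P_j$ is stochastic, with entries at least $e^{-2b}/k$. Define a scalar $c_j(\theta)$ and a matrix $z_j(\theta)$ with zero $(1,1)$ entry by
$$\log M_\theta(J_j)-\log M_{\theta_0}(J_j)=c_j(\theta)\mathbf 1\mathbf 1^\top+z_j(\theta),$$
and put $P_j(\theta)=P_j\circ e^{z_j(\theta)}$. Then
$$P_i(\theta)\cdots P_j(\theta)=e^{-(c_i+\dots+c_j)}\,\mathrm{diag}(h_{i-1})^{-1}M_\theta(J_i\cup\dots\cup J_j)\,\mathrm{diag}(h_j).\tag{5}$$
For every $r$, the values of $\bar v_r$ at the left side of (5) and at $M_\theta(J_i\cup\dots\cup J_j)$ are therefore within a factor $e^{2kb}\le e^{B/5}$.

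**Lemma 2 (Taylor truncation).** *Let $F$ be holomorphic on the polydisc $|w|_\infty<\rho$, in any number of variables, with $|F-1|\le1/2$. Let $\Phi$ be the Taylor polynomial of $\log F$ at 0 of degree $B^3$. If $|w|_\infty,|\tilde w|_\infty\le\rho/2$, then*
$$|\log F(w)-\Phi(\tilde w)|\le2|w-\tilde w|_\infty/\rho+2^{-B^3}.$$

*Proof.* We have $|\log F|\le1$. Cauchy's estimate on complex lines shows that $\log F$ is $(2/\rho)$-Lipschitz on the polydisc of radius $\rho/2$. It also bounds the homogeneous term of degree $j$ by $2^{-j}$ there. ∎

**Lemma 3 (Partition).** *Every set $A\subseteq\Theta$ has a partition into $B^{O(kd^2)}$ parts such that $|p(\theta)-p(\theta')|\le B^{-28}\sup_A|p|$ for all $\theta,\theta'$ in one part and all polynomials $p$ of degree at most $D_0$.*

*Proof.* We may assume that $A$ is closed. The restrictions of these polynomials to $A$ form a space of dimension $N\le(D_0+1)^d$. Fix a basis, and choose points $\theta^1,\dots,\theta^N\in A$ that maximize the modulus of its evaluation determinant. By Cramer's rule, $p=\sum_ip(\theta^i)l_i$ on $A$, where the $l_i$ are fixed polynomials of degree at most $D_0$ with $|l_i|\le1$ on $A$. Partitioning $A$ by the integers $\lfloor B^{28}Nl_i\rfloor$, $i\in[N]$, gives the inequality.

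These integers are determined by the signs of $s=N(2B^{28}N+1)$ polynomials. A family of $s\ge d$ polynomials of degree at most $D$ in $d$ variables has at most $(8eDs/d)^d$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). This gives the count. ∎

Below, $\bar K$ denotes the diagonal part of a square matrix $K$.

**Lemma 4 (Nearly diagonal submatrices).** *Let $W$ be an $r\times k$ stochastic matrix with $v_r(W)\ge1-\kappa$, where $\kappa\le B^{-6}$. Suppose $|\det W[:,C]|\ge2^{-k-2}$. After reordering either the rows or the columns, the following holds for every complex $z$ with $|z|_\infty\le1$. The matrix $K=W[:,C]\circ e^z$ has diagonal entries of modulus in $[1/B,3]$, and the moduli of its other entries sum to at most $B\kappa$. Consequently,*
$$\|K^{-1}\|\le2B,\qquad\|K^{-1}-\bar K^{-1}\|\le2B^3\kappa,\qquad|\det K|\ge(2B)^{-k}.$$

*Proof.* Some term of the determinant has modulus at least $c=2^{-k-2}/k!$. Move it to the diagonal, so that each diagonal entry is at least $c$.

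Expanding the minors shows that $v_r(W)$ is at most the probability that independent draws from the rows of $W$ are all distinct. Thus $W(a,x)W(a',x)\le\kappa$ for $a\ne a'$, and each off-diagonal entry of $W[:,C]$ is at most $\kappa/c$. The first claim follows because $ek^2/c\le(100k)^k\le B$. The rest follows from the Neumann series and $|\det K^{-1}|\le\|K^{-1}\|^r$. ∎

### A.2 Tameness (Proof of Lemma 1)

Round the logarithms of the coordinates of $\theta$ to a grid of mesh $e^{-5B}$. The grid has at most $e^{6Bd}$ points. By (3), rounding changes each $\bar v_r(M_\theta(J))$ with $J\subseteq[n]$ by at most $3kne^{-5B}\le e^{-4B}$.

Fix $r$ and a grid point. Call an interval of the infinite sequence *degenerate* if its product has $\bar v_r\le e^{-3B}$. Call an interval *clean* if it contains no degenerate interval. In Definition 2, the interval $I$ is clean for the rounding of $\theta$, by (4). Each $J$ there is degenerate for the rounding of $\theta'$.

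It therefore suffices to classify the grid points so that an interval clean for one point contains fewer than $B^{12}$ disjoint intervals degenerate for any point of the same class. Singleton classes always work, which proves the first claim. For the second, let $N$ be the least power of two above $n$.

**Case 1 – finite-state sources:** For a time $s$, let $\sigma(s)$ be the least $t$ for which $[s,t]$ is not clean. Let $V(s)$ be the number of visits to the state $X_s$ during $[s,\sigma(s)]$, with $V(s)=\infty$ if there is no such $t$. At a finite stopping time $s$, the conditional law of $V(s)$ depends only on $X_s$.

Let $\tau_x$ be the largest $\tau\in\{1,2,4,\dots,N\}$ such that $V\ge\tau$ has probability at least $1/2$ from state $x$. It exists because $V\ge1$. The class of the grid point is the vector $(\tau_x)_{x\in[m]}$, so there are at most $B^m$ classes. Write $n_x(I)$ for the number of visits to $x$ in $I$, and fix the left endpoint of $I$.

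*A clean interval has few visits.* We claim that, except with probability $2^{-B^2}$, every clean $I\subseteq[n]$ has $n_x(I)\le2B^2\tau_x$. This is trivial if $\tau_x=N$. Otherwise, let $s_i$ be the time of visit number $2\tau_xi+1$ to $x$, counted from the left endpoint. A violation requires, for all $i<B^2$, that $s_{i+1}$ is finite and $[s_i,s_{i+1}-1]$ is clean. This event is determined at time $s_{i+1}$ and implies $V(s_i)\ge2\tau_x$. Its conditional probability at time $s_i$ is thus below $1/2$, which proves the claim.

*Many degenerate intervals force many visits.* Now let $s_0$ be the left endpoint and $s_{i+1}=\sigma(s_i)+1$. Call period $i$ *long* if $s_i=\infty$ or $V(s_i)\ge\tau_{X_{s_i}}$. Each period is long with conditional probability at least $1/2$. By Azuma's inequality, at least $B^3/4$ of the first $B^3$ periods are long, except with probability $e^{-B^3/8}$. If $I$ contains $B^3$ disjoint degenerate intervals, all these periods lie in $I$, and so
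$$\sum_xn_x(I)/\tau_x\ge B^3/4>2mB^2 .$$
If $I$ is clean for some point of the same class, this contradicts the first claim.

**Case 2 – mixing sources:** Let $\tau$ be the largest element of $\{1,2,4,\dots,N\}$ such that an interval of length $\tau-1$ is clean with probability at least $1/2$. The value of $\tau$ is the class. Put $g=B^3$, so that $\alpha:=e^{-g/m}\le e^{-20B^2}$.

Suppose $\tau<N$. An interval of length $B^6\tau$ contains $B^2$ windows of length $2\tau$ separated by gaps of length $g$. It is therefore clean with probability at most $2^{-B^2}+B^2\alpha$. Outside these events, every clean interval in $[n]$ has length at most $B^6\tau$. The same bound is trivial if $\tau=N$.

Next fix an interval $I'$ of length $\tau-1$ with right endpoint $t'$. Let $t_0$ be the position just before $I'$, and let $t_{i+1}$ be the least $t$ for which $[t_i+g,t]$ is not clean. Summing over the values of $t_i$ gives
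$$\mathbb P(t_{i+1}\le t')\le\tfrac12\mathbb P(t_i\le t')+N\alpha .$$
Hence $t_{B^2}>t'$, except with probability $2^{-B^2}+2N\alpha$. In that case every degenerate subinterval of $I'$ meets one of the sets $[t_i,t_i+g-1]$ with $i<B^2$, so at most $B^5$ of them are disjoint. Cutting an interval of length at most $B^6\tau$ at every $\tau$-th position shows that it contains at most $B^6(B^5+1)<B^{12}$ disjoint degenerate intervals.

In both cases, take a union bound over grid points, ranks, endpoints and states. Since $6Bd\le0.3B^2$, the total failure probability is at most $e^{0.3B^2+O(B)}2^{-B^2}\le e^{-B}$. ∎

### A.3 Blocks

**Lemma 5.** *Let $S$ be a cell of level $r$, and let $J$ be a union of at most $2B^3$ consecutive atoms.*

*(a) For nonzero $\alpha,\beta\in\{0,1\}^k$, one can compute a polynomial of degree at most $B^3D_r$ that is within $B^5\eta_r$ of $\log(\alpha^\top M_\theta(J)\beta)$ on $S$.*

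*(b) For $\theta,\theta'\in S$, we have $\mathrm{sp}(\log M_\theta(J)-\log M_{\theta'}(J))\le4B^{-2}$.*

*(c) If $J$ is a block other than the last, then $\bar v_{r+1}(M_\theta(J))\le e^{-B^3+B}$ for all $\theta\in S$.*

*Proof.* Normalize the atoms $J_1,\dots,J_s$ of $J$, with reference $\theta_S$ and $h_s=\mathbf 1$. By (C2), $|z_j(\theta)|_\infty\le B^{-5}$ on $S$.

(a) The function
$$F(z)=\frac{\alpha^\top\prod_j\big(M_{\theta_S}(J_j)\circ e^{z_j}\big)\beta}{\alpha^\top M_{\theta_S}(J)\beta}$$
is a convex combination of exponentials of sums of $s$ coordinates. So $|F-1|\le e^{2/B}-1\le1/2$ on the polydisc of radius $B^{-4}$. Up to a known constant, our target equals $\sum_jc_j(\theta)+\log F(z(\theta))$. Substitute the polynomials from (C1) for $c_j$ and $z_j$, and apply Lemma 2. The error is at most $2B^3\eta_r+4B^4\eta_r+2^{-B^3}\le B^5\eta_r/2$.

(b) The spread of a log-ratio is subadditive under products of positive matrices. Apply (C2) to $\theta$ and to $\theta'$.

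(c) By (C3), (5) and (3), each of the $B^3$ factors has $v_{r+1}(P_j(\theta))\le1/e$. Their product has norm at least $e^{-B^{-2}}$, so it has $\bar v_{r+1}\le e^{-B^3+1}$. Now use (5) again. ∎

### A.4 Rounds

**Lemma 6.** *Let $S$ be a cell of level $r\ge1$, let $\theta_0\in S$, and let $J$ be a round for $\theta_0$. One can compute at most $3k^3$ tests per block of $J$ and a matrix $p_J$, all polynomials of degree at most $D_{r-1}$, with the following properties.*

*(a) Every test has modulus at most $\eta_{r-1}$ at $\theta_0$.*

*(b) If $\theta\in S$ and every test has modulus at most $2B^{-12}$ at $\theta$, then $|\log M_\theta(J)-p_J(\theta)|_\infty\le\eta_{r-1}/2$.*

*(c) If $\theta\in S$ is in the same class as $\theta_0$ for the rank $r$ in Definition 2, then every test has modulus at most $2B^{15}$ at $\theta$.*

*Proof.* We treat one column $x'$ of $M_\theta(J)$ and take the union of the tests over all columns.

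**Step 1: Normalization.** Let $J_1,\dots,J_{s+1}$ be the blocks of $J$, where $s\ge0$. Normalize $J_1,\dots,J_s$ with reference $\theta_0$ and $h_s=M_{\theta_0}(J_{s+1})e_{x'}$. Define $c_{s+1}$ and $z_{s+1}$ in the same way as the other $c_j$ and $z_j$. By (5),
$$\log\frac{M_\theta(J)(x,x')}{M_{\theta_0}(J)(x,x')}=\sum_{j\le s+1}c_j(\theta)+\log\big(e_x^\top P_1(\theta)\cdots P_s(\theta)\,e^{z_{s+1}(\theta)}e_{x'}\big).\tag{6}$$
For $j<s$, define $z'_j(\theta)$ by $P_j(\theta)P_{j+1}(\theta)=(P_jP_{j+1})\circ e^{z'_j(\theta)}$. Its entries are those of $\log M_\theta(J_j\cup J_{j+1})-\log M_{\theta_0}(J_j\cup J_{j+1})$, minus $c_j+c_{j+1}$.

By Lemma 5(b), all entries of $z_j$ and $z'_j$ have modulus at most 1 on $S$. By Lemma 5(a), these entries and the $c_j$ have polynomial approximations of degree at most $B^3D_r$, with error at most $3B^5\eta_r$.

**Step 2: Stretches.** For $j<s$, choose a rational $\kappa_j$ that exceeds $1-v_r(P_jP_{j+1})$ by an amount in $[1/n,2/n]$. Put $\kappa_s=1$. The round was not closed after $J_s$, so (5) gives $v_r(P_1\cdots P_s)\ge e^{-11B/5}$. By (2), this is a lower bound on $\prod_jv_r(P_jP_{j+1})$, taken over odd $j$ or over even $j$. Therefore $\sum_j\kappa_j\le5B$.

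A *stretch* is a run of consecutive indices with $\sum\kappa_j\le B^{-6}$. Scan $[s]$ from left to right, extending the current stretch while possible and setting aside the index at which this fails. This partitions $[s]$ into at most $B^8$ *pieces*, each a stretch or a single index.

**Step 3: Reduction to nearly diagonal matrices.** Fix a stretch $\{u,\dots,u'\}$. For each $j$ in it, choose a set $R_j$ of $r$ rows with $v_r(P_j[R_j,:]P_{j+1})\ge1-\kappa_j$. By (2), $v_r(P_j[R_j,:])\ge1-\kappa_j$ as well. We can thus choose $r$ columns $C_j$ with $|\det P_j[R_j,C_j]|\ge2^{-k-1}$. Define
$$U_j=P_j(\theta)[:,C_j],\quad K_j=P_j(\theta)[R_j,C_j],\quad W_j=P_j(\theta)[R_j,:],\quad\hat P_j=U_jK_j^{-1}W_j .$$
Lemma 4 applies to $K_j$. By the Schur complement formula, each entry of $P_j(\theta)-\hat P_j$ is zero or, up to sign, a minor of $P_j(\theta)$ of order $r+1$ divided by $\det K_j$. By Lemma 5(c) and (5), its modulus is at most $3^{k+1}e^{-B^3+2B}(2B)^k$. The entries of $P_j(\theta)$ are at least $e^{-B}$. Hence $\hat P_j$ is positive on $S$, and
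$$|\log\hat P_j-\log P_j(\theta)|_\infty\le\mu:=e^{-B^3/2}.\tag{7}$$

For $u\le j<u'$, put $\lambda_j=\kappa_j+\kappa_{j+1}$ and
$$L_j=W_jU_{j+1}=\big((P_jP_{j+1})\circ e^{z'_j}\big)[R_j,C_{j+1}],\qquad G_j=L_jK_{j+1}^{-1}.$$
At $\theta_0$, the matrix $G_jW_{j+1}=W_j\hat P_{j+1}$ is within $2\mu$ in norm of the stochastic matrix $W_jP_{j+1}$. Using (2) for the first bound and multiplying by $\mathbf 1$ for the second, we obtain
$$|\det G_j|\ge v_r(G_jW_{j+1})\ge\tfrac12,\qquad|G_j\mathbf 1-\mathbf 1|_\infty\le2\mu\le\lambda_j\qquad\text{at }\theta_0.\tag{8}$$
Thus $|\det L_j|\ge2^{-k-2}$ at $\theta_0$, and Lemma 4 applies to $L_j$ with $\kappa=\kappa_j$. Fix an order of $R_u$. Order $C_u$ by applying Lemma 4 to $K_u$. Then order each $C_{j+1}$ using $L_j$, and each $R_{j+1}$ using $K_{j+1}$. The conclusions of Lemma 4 now hold for all $K_j$ and $L_j$ together.

Regard $U_j,K_j,W_j$ as functions of $z_j$, and $L_j$ as a function of $z'_j$. For all complex values of these variables of modulus at most 1, Lemma 4 gives
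$$\|G_j-\bar L_j\bar K_{j+1}^{-1}\|\le2B^2\kappa_j+6B^3\kappa_{j+1}\le6B^3\lambda_j .$$
Let $\Lambda_j$ be the value of the diagonal matrix $\bar L_j\bar K_{j+1}^{-1}$ at $\theta_0$. The last bound and (8) give $\|\Lambda_j-I\|\le7B^3\lambda_j$.

For a vector $g$, write $\Delta(g)=\mathrm{diag}(e^g)$. Then $\bar L_j\bar K_{j+1}^{-1}=\Delta(g_j)\Lambda_j$, where each coordinate of $g_j$ is an entry of $z'_j$ minus an entry of $z_{j+1}$. In particular $|g_j|_\infty\le2$. It follows that
$$G_j=\Delta(g_j)(I+E_j),\qquad\|E_j\|\le B^4\lambda_j,\qquad\sum_j\|E_j\|\le2B^{-2}.\tag{9}$$

**Step 4: The tests, and proof of (a) and (b).** Let $\gamma_j=g_u+\dots+g_j$ and $\zeta_j=\gamma_j-\gamma_j(1)\mathbf 1$, with both equal to zero for $j=u-1$. Moving the diagonal factors in (9) to the right gives
$$\hat P_u\cdots\hat P_{u'}=U_uK_u^{-1}G_u\cdots G_{u'-1}W_{u'}=e^{\gamma_{u'-1}(1)}\,T,$$
$$T=U_uK_u^{-1}\prod_{j=u}^{u'-1}\big(I+\Delta(\zeta_j)E_j\Delta(-\zeta_j)\big)\,\Delta(\zeta_{u'-1})W_{u'} .$$
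For a piece that is a single index $j$ set aside in Step 2, put $T=P_j\circ e^{z_j}$.

Collect the entries of all $z_j$, $z'_j$ and $\zeta_j$ into one vector $w(\theta)$, which vanishes at $\theta_0$. Substituting the polynomials of Step 1 gives a polynomial vector $\tilde w(\theta)$ with $|\tilde w-w|_\infty\le12nB^5\eta_r\le\eta_{r-1}$ on $S$. **The tests are the coordinates of $\tilde w$.** This proves (a).

Now treat the coordinates of $w$ as independent complex variables. By Lemma 4 and (9), each $T$ is holomorphic on the unit polydisc, with $\|T\|\le3\cdot2B\cdot2\cdot3\cdot3\le B^2$. The Schwarz lemma gives $\|T(w)-T(0)\|\le2B^2|w|_\infty$. By (7), $T(0)$ is within $2n\mu$ of a stochastic matrix. So for $|w|_\infty<B^{-11}$, each $T$ is within $3B^{-9}$ of a stochastic matrix. On this polydisc the function
$$F(w)=e_x^\top\Big(\prod_{\text{pieces}}T(w)\Big)e^{z_{s+1}}e_{x'}$$
satisfies $|F-1|\le(1+3B^{-9})^{B^8+1}-1\le1/2$.

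By (7), the right side of (6) is within $n\mu$ of
$$\sum_jc_j(\theta)+\sum_{\text{stretches}}\gamma_{u'-1}(1)+\log F(w(\theta)).$$
Replace the two sums by their polynomial approximations, and the last term by $\Phi(\tilde w(\theta))$ from Lemma 2. Adding $\log M_{\theta_0}(J)(x,x')$ defines the entry $p_J(x,x')$, of degree at most $B^6D_r=D_{r-1}$. Under the hypothesis of (b), both $w(\theta)$ and $\tilde w(\theta)$ have modulus at most $B^{-11}/2$. The total error is then at most
$$n\mu+9nB^5\eta_r+24nB^{16}\eta_r+2^{-B^3}\le\eta_{r-1}/2 .$$

**Step 5: Proof of (c).** We show that unequal growth of the strands forces a loss of rank. Fix $\theta\in S$ and indices $i\le i'$ in one stretch. Put $\hat\Pi=\hat P_i\cdots\hat P_{i'}$ and $g=g_i+\dots+g_{i'-1}$. We have $\hat\Pi=U_iK_i^{-1}G_i\cdots G_{i'-1}W_{i'}$, so (2) and (9) give
$$v_r(\hat\Pi)\le(36B)^r\exp\Big(\sum_ag(a)\Big).\tag{10}$$

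For a lower bound on $\|\hat\Pi\|$ we use positivity. Fix $a\in[r]$. Let $\xi_j$ be column $a$ of $U_j$, with an entry replaced by zero unless it is maximal in its row of $U_j$. Let $\omega_j$ be row $a$ of $W_j$, with an entry replaced by zero unless it is maximal in its column of $W_j$. By Lemma 4, both vectors retain the entry $K_j(a,a)$.

Write $K_j^{-1}$ as $\bar K_j^{-1}$ plus a matrix whose entries have total modulus at most $2kB^3\kappa_j$. Wherever $\xi_j(x)\omega_j(x'')>0$, this gives
$$\hat P_j(x,x'')\ge\xi_j(x)\omega_j(x'')\big(K_j(a,a)^{-1}-2kB^3\kappa_j\big).$$
Since $\hat P_j$ is positive, we conclude that, entrywise,
$$\hat P_j\ge\frac{1-B^4\kappa_j}{K_j(a,a)}\,\xi_j\omega_j .$$
Next, $\omega_j\xi_{j+1}$ is obtained from the sum $L_j(a,a)=\sum_xW_j(a,x)U_{j+1}(x,a)$ by dropping terms. Each dropped term is at most the corresponding term of $L_j(a',a)$ or of $L_j(a,a')$, for some $a'\ne a$. Hence
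$$\omega_j\xi_{j+1}\ge L_j(a,a)-B\kappa_j\ge(1-B^2\kappa_j)L_j(a,a).$$
Finally, $L_j(a,a)/K_{j+1}(a,a)\ge(1-7B^3\lambda_j)e^{g_j(a)}$. Multiply these bounds along the range. The correction factors have product at least $1/2$, because $\sum\kappa_j\le B^{-6}$. Using the retained entries of $\xi_i$ and $\omega_{i'}$, we get
$$\|\hat\Pi\|\ge e^{g(a)}/(2B)\qquad\text{for every }a\in[r].\tag{11}$$

By (10) and (11), $\bar v_r(\hat\Pi)\le(72B^2)^ke^{-\mathrm{sp}(g)}$. If $\mathrm{sp}(g)\ge B^2$, then (7), (3) and (5) give
$$\bar v_r\big(M_\theta(J_i\cup\dots\cup J_{i'})\big)\le e^{B/5}\big((72B^2)^ke^{-B^2}+3kn\mu\big)\le e^{-4B}.\tag{12}$$

Suppose that $\mathrm{sp}(\gamma_j(\theta))>B^{15}$ for some $j$. Starting from $i=u$, take the least $i'$ with $\mathrm{sp}(g_i+\dots+g_{i'-1})\ge B^2$, record the range $\{i,\dots,i'\}$, and restart from $i'+1$. Spread is subadditive and each $g_j$ has spread at most 4. Each cycle therefore accounts for spread at most $B^2+8$, and at least $B^{12}$ disjoint ranges are recorded.

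These ranges satisfy (12) and lie in $I=J_1\cup\dots\cup J_s$, where $\bar v_r(M_{\theta_0}(I))\ge e^{-2B}$. By Definition 2, $\theta$ and $\theta_0$ are then in different classes. So on the class of $\theta_0$ in $S$ we have $|w(\theta)|_\infty\le B^{15}$, which proves (c). ∎

### A.5 Guarantee of `RANK-COVER` (Proof of Theorem 1)

**Initial cells.** In each coordinate, cut every range $[2^{-j},2^{1-j}]$ with $j\in[b]$ into $B^6$ equal parts. This gives at most $B^{7d}$ boxes. Take the lower corner of a box as its center. Approximate the logarithm of each coordinate by its Taylor polynomial of degree $B^2$ at that corner. Then (C1) and (C2) hold, and (C3) holds because $v_{k+1}=0$.

**Correctness.** A child has at most $4k^3n\le e^B$ tests. Its defining inequality implies that every test has modulus at most $B^{-12}$. Conversely, the inequality holds if every test has modulus at most $B^{-12}/2$.

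On the child, Lemma 6(b) gives (C1). The further tests of Algorithm 1, together with (C1), give (C2). The rule for closing rounds gives (C3). All tests have modulus at most $\eta_{r-1}$ at the center, so the child contains its center. The loop ends only when the children cover their parent. At level 0, Lemma 5(a) with $\alpha=e_1$ and $\beta=\mathbf 1$ approximates $\mathcal L$ to within $B^5\eta_0\le e^{-B}$.

**Number of cells.** Fix a cell $S$ of level $r\ge1$, and let $A$ be its intersection with one class for the rank $r$. Apply Lemma 3 to $A$, and then again to each resulting part. Suppose a center $\theta_0$ lies in $A''\subseteq A'\subseteq A$, where $A'$ and $A''$ are parts of the first and second partitions.

By Lemma 6(a) and (c), the tests of that lemma have modulus at most $\eta_{r-1}+2B^{-13}\le B^{-12}/4$ on $A'$. So Lemma 6(b) holds throughout $A'$. The entries of any $M_\theta(J)$ are within a factor $e^{2b}$ of each other, and hence the further tests are bounded by $4b+1$ on $A'$. They have modulus at most $\eta_{r-1}$ at $\theta_0$, and thus at most $B^{-12}/4$ on $A''$.

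The child centered at $\theta_0$ therefore contains $A''$, and no later center can lie in $A''$. It follows that $S$ has at most $\chi B^{O(kd^2)}$ children. Over $k$ levels there are at most $\chi^kB^{O(k^2d^2)}$ cells.

**Arithmetic.** To compute $\Phi(\tilde w(\theta))$ in Lemmas 5 and 6, evaluate the formula for $\log F(t\tilde w(\theta))$ as a power series in $t$, truncate after degree $B^3$, and set $t=1$. The coefficients are polynomials in $\theta$ of degree $B^{O(k)}$. Each operation on such series costs $B^{O(kd)}$ arithmetic operations, and a cell needs $nB^{O(1)}$ of them.

**Precision.** We round the coefficients of each stored polynomial to dyadic rationals, changing its values on $\Theta$ by at most $e^{-B^3}$. The bounds above leave room for this. The discrete choices (rounds, $\kappa_j$, $R_j$, $C_j$ and the orderings) all have slack at least $e^{-2B}$, so they can be made from approximate values. A center is an exact point of the uncovered set, which `FIND` gives to the working precision.

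Products of positive matrices at a center are computed in floating point, where relative errors grow only linearly with the length. In the series computations, evaluate long sums and products by balanced trees, so that the depth is $B^{O(1)}$. We invert only series whose constant terms have modulus at least $(2B)^{-k}$. By Cauchy's estimate, each level multiplies the logarithm of the bound on the coefficients by $B^{O(1)}$. All intermediate coefficients are thus at most $\exp(B^{O(k)})$, and $B^{O(k)}$ bits of precision suffice.

**Running time.** Building a cell takes time $nB^{O(kd)}$. There is one call to `FIND` per child and one more per parent. Each call involves at most $\chi B^{O(kd^2)}$ inequalities and takes time $\chi^{O(d)}B^{O(kd^3)}$. Multiplying by the number of cells and using $k\le d$ gives the stated bound. The last claim of the theorem follows from Lemma 1. ∎

## B DETAILS FOR SECTION 3

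### B.1 Proof of Theorem 2

**Maximum likelihood.** Let $t=\varepsilon/(16n)$ and $f=t/(k+\ell)$. Mix each row of an optimal pair $(Q,H)$ with the uniform distribution, giving the latter weight $t$. The probability of a hidden path together with $y$ is a product of $2n$ entries. The log-likelihood therefore drops by at most $-2n\log(1-t)\le\varepsilon/4$. So we may restrict to HMMs with all entries at least $f$.

Apply Theorem 1 with the least $b$ such that $2^{-b}\le f^2$, and the least $B$ that satisfies (1) and $e^{-B}\le\varepsilon/8$. Substitute $\theta_a(x,x')=H(x,a)Q(x,x')$ into each pair $(S_i,p_i)$. Use `FIND` and bisection on the objective to maximize $p_i$ to within $\varepsilon/4$ over the restricted HMMs in $S_i$, and keep the best result. Replacing $\mathcal L$ by the $p_i$ costs at most another $\varepsilon/4$.

Finally, round the solution to stochastic matrices with entries in $q^{-1}\mathbb Z$, moving each entry by at most $2/q$. This costs at most $8n/(qf)\le\varepsilon/4$. The four losses sum to at most $\varepsilon$.

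If $m\le B/20$, the running time is $nB^{O(kd^3+md)}$, except with probability $e^{-B}\le n^{-20}$. Here $B=O((100k)^k+d+k\log(n(k+\ell)/\varepsilon))$, which gives the claim. If $m>B/20$, the worst-case value $\chi=e^{6Bd}$ from Lemma 1 is bounded in terms of $k,\ell,m$, and the claim again follows.

**Evidence.** In this part, constants may depend on $k,\ell$, and those in time bounds also on $m$. Dropping the last entry of each row makes the prior uniform on a polytope in $[0,1]^{d'}$, where $d'=k(k+\ell-2)$. Consider the mixtures of an optimal HMM with an arbitrary one of weight $1/(4n)$. They have prior mass $(4n)^{-d'}$ and likelihood at least $e^{\mathcal L_k^*}/2$. Hence
$$Z_k\ge\tfrac12(4n)^{-d'}e^{\mathcal L_k^*}.\tag{13}$$
Let $\varepsilon'=c\varepsilon$ for a small constant $c$, and let $\nu=\varepsilon'(4n)^{-d'}$. Divide the likelihood by the estimate of $e^{\mathcal L_k^*}$ from part (a), so that it is $O(1)$. By (13), an additive error $O(\nu)$ in its integral is a relative error $O(\varepsilon')$.

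Discard the HMMs with an entry below $\nu$, which have volume $O(\nu)$. Apply Theorem 1 with $2^{-b}\le\nu^2$ and $e^{-B}\le\varepsilon'$. Assign each point to the first $S_i$ that contains it, and round $p_i$ to a multiple of $\varepsilon'$. Replace normalized likelihood values below $\nu$ by zero. The result is a step function with semialgebraic level sets. As in part (a), its description has size $O((\varepsilon^{-1}\log n)^{O(1)})$ with the required probability.

We integrate out one variable at a time. For a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time (Collins, 1975; Basu et al., 2006). On each line parallel to the last axis, the level sets consist of at most $N$ intervals, where $N$ is polynomial in the description size. Discard the intervals shorter than $\nu/N$, and round the other lengths to powers of $1+\varepsilon'$.

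The points whose interval has a given rounded length are defined by a formula with a bounded number of extra variables. Compute a cylindrical decomposition adapted to all these sets. Above each base cell, the number of intervals of each level and rounded length is constant. The approximate integral is thus a step function of the remaining variables, with a polynomially larger description. Each of the $d'$ steps has relative error $O(\varepsilon')$ and additive error $O(\nu)$. Taking $c$ small enough completes the proof. ∎

### B.2 Proof of Corollary 1

For a fixed HMM $P$, let $\mathcal H(P)=\sum_th^2(P^*(\cdot\mid Y_{<t}),P(\cdot\mid Y_{<t}))$. Successive conditioning and the bound $(1-x)e^x\le1$ give
$$\mathbb E\Big[e^{\mathcal H(P)}\sqrt{P(y)/P^*(y)}\Big]\le1 .$$
For $k$ states, Theorem 2(a) with $\varepsilon=1$ has at most $e^{\mathrm{pen}(k)/2-k}$ possible outputs. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $k$ and every possible output $P$ with $k$ states satisfy
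$$\mathcal H(P)\le\tfrac12\big(\log P^*(y)-\log P(y)+\mathrm{pen}(k)\big)+\log(1/\delta).$$
Among the returned models, $\hat P$ minimizes the right side. The model returned for $k^*$ has log-likelihood at least $\log P^*(y)-1$. This proves the inequality.

For the running time, let $\bar k=\lceil(\log n)^{1/9}\rceil$ and fix $\ell$ and $k^*$. By Appendix B.1, each order $k\le\bar k$ takes time $nB^{O(\bar k^7)}$, except with probability $n^{-20}$. Here $\log B=O(\bar k\log\log n)$, and the constants depend on $\ell$ and $k^*$. The total time is $n\exp\big(O((\log n)^{8/9}\log\log n)\big)=n^{1+o(1)}$. ∎
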